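# Critical Exponents for Grokking at the Edge of Linear Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic regression with one weak predictive feature and $d$ Gaussian nuisance features groks when $d/n$ is close to Cover's threshold $1/2$. Beck, Levi and Bar-Sinai discovered this effect and interpreted it as a critical phenomenon, but derived its rates in a two-point surrogate. We determine the critical behavior of the Gaussian model itself. Let $\delta=1/2-d/n$, and let $\sigma$ be the nuisance scale. The time $T_p$ needed to reach test accuracy $p$ satisfies $\log T_p\simeq\sigma H_p(\delta\sigma^2)$ for an explicit scaling function $H_p$. Below an explicit value of $\delta\sigma^2$, the target is never reached. In particular, the delay has an essential singularity, $\log T_p\asymp\delta^{-1/2}$, and the limiting weight norm diverges like $\delta^{-1/2}$, whereas the surrogate predicts a logarithm. The law holds for every nuisance covariance with bounded condition number. The proof adapts the scalar reduction that Gning and Dohmatob used at the interpolation edge, and requires no spectral gap.

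## 1 Introduction

A model groks when its test accuracy rises long after it has fitted its training set (Power et al., 2022). One proposed explanation is critical slowing down near a threshold in sample size. For the squared loss, this can be quantified through the spectrum of a sample covariance matrix (Levi et al., 2024). Classifiers are usually trained with cross-entropy, for which the dynamics are nonlinear.

Beck et al. (2025) introduced a minimal cross-entropy model of this mechanism. They located its threshold at $d/n=1/2$ and showed that the weight norm and the delay become arbitrarily large nearby. To obtain rates, they replaced the Gaussian sample by two points on a line. In that surrogate the limiting norm diverges logarithmically, which they found consistent with simulations of the full model. To our knowledge, the critical exponents of the Gaussian model have remained unknown.

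We compute them using an idea of Gning and Dohmatob (2026), who study a bilinear model with squared loss near $d/n=1$. They pair the equation for the nuisance weights with a static ridge solution. This gives a scalar equation that controls learning even when the nuisance weights relax slowly. For the logistic loss their exact identity is unavailable. We replace it by an inequality, paired with a moving family of static solutions, which loses nothing to leading order at the threshold.

**Contributions.**

- *A scaling law for the plateau.* We find $\log T_p$, including its leading constant, and the boundary beyond which $T_p=\infty$ (Theorem 2). The sample size, noise scale and distance to threshold vary jointly.
- *Critical learning curves.* The weight norm, test accuracy and test loss follow one explicit scalar ODE (Theorem 4). The resulting power laws differ from those of the surrogate.
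- *Universality across covariances.* The nuisance covariance enters only through the harmonic mean of its eigenvalues.

## 2 A Minimal Setup for Critical Grokking

### 2.1 Data and Model

The label $y$ is uniform on $\{-1,1\}$. The input is $x=(x^{(1)},\xi)$, with core feature $x^{(1)}=y$ and independent nuisance features $\xi\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$. We train $f(x)=bx^{(1)}+S^\top\xi$ on $n$ independent samples. Set
$$
\delta:=\frac12-\frac dn,\qquad \sigma^2:=\frac{d}{\operatorname{tr}\Sigma^{-1}},\qquad w:=\Sigma^{1/2}S .
$$
The model of Beck et al. is the case $\Sigma=\sigma^2I$.

The matrix $Z\in\mathbb R^{n\times d}$ with rows $y_i\Sigma^{-1/2}\xi_i$ has independent standard Gaussian entries. The vector of training margins is $b+Zw$. Scalar functions act coordinatewise, $u_\pm:=\max(\pm u,0)$, and $\langle u\rangle:=n^{-1}\sum_iu_i$.

### 2.2 Objective and Progress Metrics

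We run gradient flow in $(S,b)$, from the origin, on
$$
L(w,b):=\langle\ell(b+Zw)\rangle,\qquad \ell(m):=\log(1+e^{-m}).
$$
The test accuracy is $\Phi(b/\|w\|)$, where $\Phi$ is the distribution function of $G\sim\mathcal N(0,1)$. For a fixed target $p\in(1/2,1)$, put
$$
z_p:=\Phi^{-1}(p),\qquad T_p:=\inf\{t>0:\ b(t)\ge z_p\|w(t)\|\}.
$$

## 3 Overview of the Dynamics

### 3.1 Equations of Motion in the Core Clock

With $\alpha:=-\ell'(b+Zw)\in(0,1)^n$, the flow is
$$
\dot w=-\Sigma\nabla_wL=\Sigma Z^\top\alpha/n,\qquad \dot b=\langle\alpha\rangle .
$$
Assume that $\Sigma$ has condition number at most a fixed $\Lambda$. Define $[w,v]:=\sigma^2w^\top\Sigma^{-1}v$ and $\|w\|_*^2:=[w,w]$. The matrix of this inner product has eigenvalues in $[1/\Lambda,\Lambda]$, with mean one.

A convex gradient flow $\theta(t)$ started at zero has nonincreasing gradient norm. It also satisfies
$$
\tfrac12\|\theta(t)-\bar\theta\|^2+tL(\theta(t))\le\tfrac12\|\bar\theta\|^2+tL(\bar\theta)\quad\text{for all }\bar\theta.
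$$
For $\theta=(S,b)$, take $\bar\theta=0$ and $\bar\theta=(0,\log t)$, and use $\int_0^t\|\dot\theta\|^2\le\log2$. This gives
$$
\|w\|\le C\sigma\sqrt t,\quad b\le\min(t,\sqrt{2t}),\quad \|\nabla_wL\|\le\frac{C}{\sigma\sqrt t},\quad L\le\frac{1+\log^2t}{t}\ \ (t\ge1). \tag{1}
$$
The training error is at most $L/\log2$. Every training target below one is therefore reached in bounded time, and $T_p$ measures the plateau.

The coefficient $b$ is strictly increasing. It tends to infinity, because $L\to0$ while $dw/db$ is bounded for each sample. We use $b$ as a clock, and define
$$
\psi(w,b):=b+\log L(w,b),\qquad \Psi(v):=\log\langle e^{-Zv}\rangle .
$$
Note that $\psi(v,b)\le\Psi(v)$. Along the flow we write $\psi(b)=\psi(w(b),b)$.

**Proposition 1 (Comparison with a static vector).** For all $v\in\mathbb R^d$ and $b\ge0$,
$$
\Big[w-v,\frac{dw}{db}\Big]\le\sigma^2\big(\Psi(v)-\psi(b)\big). \tag{2}
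$$

*Proof.* Let $\tilde b=\Psi(v)-\log L(w,b)$, so that $L(v,\tilde b)\le L(w,b)$. Joint convexity of $L$ gives $\nabla_wL^\top(v-w)\le\langle\alpha\rangle(\tilde b-b)$. Multiply by $\sigma^2/\langle\alpha\rangle$. ∎

### 3.2 Qualitative Picture: A Hidden Interpolation Edge

This subsection is motivation only. Near the threshold, the gradient is carried by about $n/2\approx d$ samples. The Hessian then resembles the Gram matrix of a nearly square design, so one cannot expect a uniform spectral gap.

Two static facts take its place. Large weight vectors with small loss all point in nearly the same direction. Along that direction, the optimal value of $\Psi$ at norm $r$ is a constant plus a multiple of $K/r+\delta r$, for an explicit $K$. Balancing the two terms gives $r\asymp\delta^{-1/2}$. At $\delta=0$, descent on $1/r$ gives $r^3\asymp\sigma^2b$, so the core catches up when $b\asymp\sigma$. Finally, $b\approx\log t$.

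## 4 Main Results

### 4.1 Preliminaries

**Scaling limits.** Throughout,
$$
n\to\infty,\qquad\delta\to0,\qquad\sigma\to\infty,\qquad\sqrt n\,\big(|\delta|+\sigma^{-2}\big)\to\infty. \tag{3}
$$
We write $A\simeq B$ if $A/B\to1$ in probability, and "whp" for "with probability tending to one".

**A reference ODE.** Let
$$
K:=\frac{\pi^2}{16}+\frac{(\log2)^2}{2}\approx0.857 .
$$
For $s\in\mathbb R$, let $\bar\rho$ be the positive solution of
$$
\bar\rho'(\beta)=\sqrt{\frac\pi2}\Big(\frac{K}{\bar\rho(\beta)^2}-s\Big),\qquad\bar\rho(0+)=0. \tag{4}
$$
It is increasing and strictly concave. Hence $\beta/\bar\rho(\beta)$ increases strictly from $0$. Its limit is $\infty$ if $s\ge0$, and $\sqrt{2/\pi}/|s|$ if $s<0$.

**The scaling function.** Put $s_p:=\sqrt{2/\pi}/z_p$. For $s>-s_p$, let $H_p(s)$ be the unique $\beta>0$ with $\beta=z_p\bar\rho(\beta)$. Integration of (4) gives
$$
H_p(0)=\big(3K\sqrt{\pi/2}\,\big)^{1/2}z_p^{3/2},\qquad H_p(s)=z_p\,\omega\sqrt{K/|s|}\quad(s\ne0).
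$$
Here $\omega>0$ solves $\operatorname{artanh}\omega=(1+s/s_p)\,\omega$ if $s>0$, and $\arctan\omega=(1+s/s_p)\,\omega$ if $s<0$. The function $H_p$ is continuous, and $H_p(s)\sim z_p\sqrt{K/s}$ as $s\to\infty$.

### 4.2 The Critical Delay

**Theorem 2.** In the limit (3), the following hold.

**(A) Grokking.** If $\liminf\delta\sigma^2>-s_p$, then
$$
\log T_p\simeq\sigma H_p(\delta\sigma^2).
$$

**(B) Boundary.** If $\delta\sigma^2\to-s_p$, then $\sigma^{-1}\log T_p\to\infty$ in probability.

**(C) Non-attainment.** If $\limsup\delta\sigma^2<-s_p$, then $T_p=\infty$ whp.

| Regime | Nuisance norm on the scale of the plateau | Conclusion |
|---|---|---|
| $\delta\sigma^2\to+\infty$ | Stationary at $\sqrt{K/\delta}$ | $\log T_p\simeq z_p\sqrt{K/\delta}$ |
| $\delta\sigma^2\to s>-s_p$ | $\sigma\bar\rho(\sigma^{-1}\log t)$ | $\log T_p\simeq\sigma H_p(s)$ |
| $\delta\sigma^2\to0$ | $(3K\sqrt{\pi/2}\,\sigma^2\log t)^{1/3}$ | $\log T_p\simeq(1.795\ldots)\,z_p^{3/2}\sigma$ |
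| $\limsup\delta\sigma^2<-s_p$ | Always above $b/z_p$ | Target never reached |

**Table 1.** Phase diagram near the separability threshold (Theorems 2 and 4).

**Sketch of proof.** Gordon's comparison theorem establishes the two static facts of Section 3.2. We insert into (2) a norm-constrained minimizer of $\Psi$ whose radius follows (4). The terms linear in $w-v$ cancel, so the flow tracks this minimizer. Separate arguments control the initial phase, in which the logistic loss differs from its exponential tail, and rule out earlier crossings of the target. Appendix A gives the detailed statements, and Appendix B the proofs.

### 4.3 What Sets the Length of the Plateau?

**Distance to threshold.** For $\sigma^{-2}\ll\delta\ll1$, the limiting nuisance norm is asymptotic to $\sqrt{K/\delta}$. The logarithmic divergence of the two-point surrogate therefore fails for Gaussian data. The delay $\exp\{(1+o(1))z_p\sqrt{K/\delta}\}$ exceeds every power of $1/\delta$.

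**Noise scale.** The divergence is cut off in a window $|\delta|\asymp\sigma^{-2}$, where the delay is exponential in $\sigma$. This window extends into the separable phase, as far as $d/n\approx1/2+s_p/\sigma^2$. During the plateau the test loss is of order $\sigma$, although it started at $\log2$.

**Sample size.** The last condition in (3) cannot be deleted. If $\sqrt n\,\delta\to c>0$, Wendel's (1962) formula shows that some $v$ has $Zv>0$ with probability tending to $\Phi(-2c)$. If $\sigma$ grows fast enough, inequality (17) below then gives $T_p=\infty$ with non-vanishing probability.

## 5 Related Work

**Grokking near thresholds.** Beck et al. (2025) is the closest work. They express the limiting accuracy through the maximal margin. Combined with Gardner's (1988) margin formula, this anticipates the value of $s_p$ for isotropic noise. Our core clock is a relative of their conformal time. Beck et al. (2026) study how logit regularization moves the threshold.

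For squared loss, Levi et al. (2024) derive a delay of order $(1-d/n)^{-2}$, up to a logarithm. Gning and Dohmatob (2026) prove plateau asymptotics at the interpolation edge. We follow their plan of static pairing, a reference ODE, and exclusion of early crossings. Xu et al. (2026) prove grokking in ridge regression.

**High-dimensional logistic regression.** The separability threshold goes back to Wendel (1962) and Cover (1965). Sur and Candès (2019) and Deng et al. (2022) describe the limiting estimators at fixed aspect ratios. Dynamical mean-field theory treats fixed time horizons (Celentano et al., 2021). Our time horizons diverge exponentially in the critical scale. The shrinking of the feasible cone at capacity was predicted by Gardner (1988).

**Convex gradient flows.** Soudry et al. (2018) and Ji et al. (2020) identify limiting directions for a fixed dataset. Inequality (2) is a form of the classical evolution variational inequality (Brezis, 1973). Deducing convergence of flows from convergence of energies is also classical (Attouch, 1984; Sandier and Serfaty, 2004). The work here lies in finding the limiting energy and controlling the passage to it.

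## 6 Concluding Remarks

Grokking at the edge of separability has a critical window, exact exponents, and a scaling function shared by all well-conditioned Gaussian designs. The exponential delay arises because a logarithmically growing core must overtake a nuisance norm that diverges as a power.

**Limitations and future directions.** We treat gradient flow from zero with a noiseless core. We obtain the leading term of $\log T_p$ without a convergence rate. Non-Gaussian designs and the finite-size window $|\delta|+\sigma^{-2}=O(n^{-1/2})$ remain open.

## References

- H. Attouch (1984). *Variational Convergence for Functions and Operators.* Pitman.
- A. Beck, Y. Bar-Sinai, N. Levi (2026). The implicit bias of logit regularization. arXiv:2602.12039.
- A. Beck, N. Levi, Y. Bar-Sinai (2025). Grokking at the edge of linear separability. *ICML.* arXiv:2410.04489.
- H. Brezis (1973). *Opérateurs maximaux monotones.* North-Holland.
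- M. Celentano, C. Cheng, A. Montanari (2021). The high-dimensional asymptotics of first order methods with random data. Preprint.
- T. Cover (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*
- Z. Deng, A. Kammoun, C. Thrampoulidis (2022). A model of double descent for high-dimensional binary linear classification. *Inf. Inference.*
- E. Gardner (1988). The space of interactions in neural network models. *J. Phys. A.*
- B. M. Gning, E. Dohmatob (2026). Statistical vignettes on the grokking phenomenon. arXiv:2610.18811.
- Y. Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar.*
- Z. Ji, M. Dudík, R. Schapire, M. Telgarsky (2020). Gradient descent follows the regularization path for general losses. *COLT.*
- N. Levi, A. Beck, Y. Bar-Sinai (2024). Grokking in linear estimators. *ICLR.* arXiv:2310.16441.
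- L. Miolane, A. Montanari (2021). The distribution of the Lasso. *Ann. Statist.*
- A. Power et al. (2022). Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
- E. Sandier, S. Serfaty (2004). Gamma-convergence of gradient flows with applications to Ginzburg–Landau. *Comm. Pure Appl. Math.*
- D. Soudry et al. (2018). The implicit bias of gradient descent on separable data. *JMLR.*
- P. Sur, E. Candès (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS.*
- C. Thrampoulidis, S. Oymak, B. Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT.*
- J. Wendel (1962). A problem in geometric probability. *Math. Scand.*
- M. Xu, G. Vardi, I. Safran (2026). To grok grokking: provable grokking in ridge regression. arXiv:2601.19791.

---

# Appendix

## A Detailed Statements on the Landscape and the Learning Curves

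We consider two regimes within (3).

- **(W), the window:** $\delta\sigma^2\to s\in\mathbb R$. Set $R:=\sigma$.
- **(N), the non-separable side:** $\delta\sigma^2\to\infty$. Set $R:=\delta^{-1/2}$ and $s:=1$.

In both, $R\to\infty$, $R\le\sigma$ eventually, $\delta R^2\to s$, and $n^{-1/2}=o(R^{-2})$. Constants $c,C$ may depend on $\Lambda$, $s$, $p$ and other fixed parameters, but never on $n$. Put
$$
\tau:=\sqrt{2\log R},\qquad b_0:=\log(3\tau),\qquad b_1:=2\log R .
$$

Let $\mu:=\mathbb EG_+=(2\pi)^{-1/2}$. With $\gamma_E$ denoting Euler's constant, define
$$
m_0:=\frac{\mathbb E[G\log G;G>0]}{\mu}=\frac{\log2-\gamma_E}2>0,\qquad h(x):=m_0-\log x,\qquad\psi_c:=\log\mu-m_0<0 .
$$
The variable $\log|G|$ has mean $-(\log2+\gamma_E)/2$ and variance $\pi^2/8$. Therefore
$$
\mathbb E[Gh(G);G>0]=0,\qquad\mathbb E[h(G)^2;G>0]=K. \tag{5}
$$

Let $\varphi(\rho):=(K/\rho+s\rho)/(2\mu)$, so that (4) reads $\bar\rho'=-\varphi'(\bar\rho)$. This convex function is strictly decreasing up to $\rho_*$, where $\rho_*=\sqrt{K/s}$ if $s>0$ and $\rho_*=\infty$ otherwise.

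Finally, let $v_\rho$ be the minimizer of $\Psi$ on $\{\|v\|\le\rho R\}$, which is almost surely unique, and let $\nu(w):=\langle(Zw)_-\rangle$.

**Proposition 3 (Critical landscape).** In regimes (W) and (N):

**(A) Sharp lower bound.** For each $\eta>0$, whp, all $w$ and all $b\ge b_0$ satisfy
$$
e^{\psi(w,b)-\psi_c}\ge1+\frac1{2\mu}\Big(\frac{K-\eta}{\|w\|\vee\tau}+\frac{(s-\eta)\|w\|}{R^2}\Big)-R^{-2}-2e^{-b}. \tag{6}
$$

**(B) Global lower bound.** Whp, $\psi(w,b)\ge-2\log\tau-C\|w\|/\sigma^2$ for all $w$ and all $b\ge0$.

**(C) Attainment.** For each fixed finite $\rho\in(0,\rho_*]$,
$$
R(\Psi(v_\rho)-\psi_c)\le\varphi(\rho)+o_{\mathbb P}(1),\qquad\|v_\rho\|\simeq\rho R.
$$

**(D) A single direction.** Let $\rho_1=\min(1,\rho_*)$ and $\mathbf e=v_{\rho_1}/\|v_{\rho_1}\|$. Then $\|\mathbf e\|_*\to1$ and $\langle Z\mathbf e\rangle\to\mu$ in probability, and $\nu(\mathbf e)\le C/R$ whp. For each $\eta>0$ there is $\eta'>0$ such that, whp, for all $w$,
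$$
\nu(w)\le\eta'\|w\|\quad\Longrightarrow\quad\big\|w-\|w\|\mathbf e\big\|\le\eta\|w\| .
$$
In particular, the vectors in (C) satisfy $v_\rho=\rho R\,\mathbf e+o_{\mathbb P}(R)$.

**Theorem 4 (Learning curves).** Let $\varrho=\bar\rho$ in (W), and $\varrho\equiv\sqrt K$ in (N). At time $t=e^{R\beta}$, in probability and uniformly for $\beta$ in compact subsets of $(0,\infty)$,
$$
b/R\to\beta,\qquad\|w/R-\varrho(\beta)\mathbf e\|\to0 .
$$
Consequently the test accuracy tends to $\Phi(\beta/\varrho(\beta))$, and the test loss divided by $R$ tends to $\mathbb E(\beta+\varrho(\beta)G)_-$. In (N), the convergence of $w/R$ is uniform on $[\beta_0,\infty)$ for every $\beta_0>0$.

## B Proofs

### B.1 Gaussian Comparison

Let $g\in\mathbb R^n$ and $\tilde g\in\mathbb R^d$ be independent standard Gaussian vectors. For compact $\mathcal S\subset\mathbb R^d\times\mathbb R^n$, set
$$
A=\min_{(w,u)\in\mathcal S}\|Zw-u\|,\qquad A'=\min_{(w,u)\in\mathcal S}\Big(\big\|u+\|w\|g\big\|+\tilde g^\top w\Big)_+ .
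$$
Apply the Gaussian min–max theorem to $\min_{\mathcal S}\max_{\|a\|\le1}a^\top(Zw-u)$. For all real $c$, it gives $\Pr(A\le c)\le2\Pr(A'\le c)$. If $\mathcal S$ is convex, it also gives $\Pr(A\ge c)\le2\Pr(A'\ge c)$. See Gordon (1988) and Thrampoulidis et al. (2015); Miolane and Montanari (2021) state the version with the additional variable $u$.

Put $\hat\gamma=\|\tilde g\|^2/n$. Call $(r,u)\in[0,\infty)\times\mathbb R^n$ *admissible* if $\langle(u+rg)^2\rangle\le\hat\gamma r^2$.

**Lemma 5 (Transfer).** Let $E$, $\mathcal C$ and $r$ be deterministic, possibly depending on $n$.

(i) Suppose $E\subset[0,\infty)\times\mathbb R^n$ is a countable union of compact sets and whp contains no admissible pair. Then whp it contains no pair $(\|w\|,Zw)$.

(ii) Suppose $\mathcal C\subset\mathbb R^n$ is closed and convex, and whp $(r,u)$ is admissible for some $u\in\mathcal C$. Then whp $Zv\in\mathcal C$ for some $\|v\|\le r$.

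*Proof.* For compact $E$, take $\mathcal S=\{(w,u):(\|w\|,u)\in E\}$ and $c=0$. If $A'=0$, then $E$ contains an admissible pair. For compact $\mathcal C$, take $\mathcal S=\{\|w\|\le r\}\times\mathcal C$ and let $c\downarrow0$. An admissible pair gives $A'=0$, by choosing $w=-r\tilde g/\|\tilde g\|$. Both probability inequalities extend to general sets by increasing compact exhaustion. ∎

Suppose $(r,u)$ is admissible, and $q\in\mathbb R^n$ vanishes where $g\le0$. Cauchy–Schwarz gives $\langle q(u+rg)\rangle\le r(\hat\gamma+\langle q^2\rangle)/2$. Hence
$$
\langle qu\rangle\le\frac r2\Big(\hat\gamma-\langle g_+^2\rangle+\langle(q-g_+)^2\rangle\Big),\qquad\hat\gamma-\langle g_+^2\rangle=-\frac{s+o_{\mathbb P}(1)}{R^2}. \tag{7}
$$

### B.2 Proof of Proposition 3

**Part (A).** We have $\ell(m)=\max_{a\in[0,1]}\{-a\log a-(1-a)\log(1-a)-am\}$. It follows that
$$
\ell(m)\ge a(1-\log a-a-m),\qquad a\in[0,1]. \tag{8}
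$$
Fix $k$ so that $h_k:=h\mathbf 1_{[1/k,k]}$ satisfies $\mathbb Eh_k(G)^2>K-\eta$. For an admissible pair $(r,u)$, put
$$
\bar r=r\vee\tau,\qquad q_0=g\mathbf 1_{\{0<g\le3\tau\}},\qquad q=q_0+h_k(g)/\bar r .
$$
For large $n$ we have $0\le q\le3\tau\le e^b$. Apply (8) with $a=e^{-b-m_0}q$:
$$
e^{b+m_0}\langle\ell(b+u)\rangle\ge\langle q(1+h(q))\rangle-\langle qu\rangle-e^{-b}\langle q^2\rangle .
$$

The function $x(1+h(x))$ has derivative $h(x)$. The Gaussian tail beyond $3\tau$ contributes $O_{\mathbb P}(R^{-8})$ to the averages below. Taylor expansion, (5) and (7) therefore give, uniformly over admissible pairs,
$$
\langle q(1+h(q))\rangle=\mu+o_{\mathbb P}(R^{-2})+\frac{\langle h_k(g)^2\rangle}{\bar r}+O(\bar r^{-2}),
$$
$$
\langle qu\rangle\le-\frac{(s+o_{\mathbb P}(1))\,r}{2R^2}+\frac{\langle h_k(g)^2\rangle}{2\bar r},\qquad\langle q^2\rangle=\tfrac12+o_{\mathbb P}(1).
$$
Dividing by $\mu$ proves the analogue of (6) for all admissible pairs, whp. The set of pairs where it fails for some $b\ge b_0$ is relatively open. Lemma 5(i) now gives (6).

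**Part (B).** By Jensen's inequality,
$$
\langle\ell(b+u)\rangle\ge\frac{\langle q_0\,\ell(b+u)\rangle}{3\tau}\ge\frac{\langle q_0\rangle}{3\tau}\,\ell\Big(b+\frac{\langle q_0u\rangle}{\langle q_0\rangle}\Big).
$$
By (7), $\langle q_0u\rangle\le Cr/\sigma^2$ in (W), and $\langle q_0u\rangle\le0$ in (N). Use $\ell(m)\ge e^{-m}/2$ for $m\ge0$, and then Lemma 5(i).

**Part (C).** For deterministic $r\to\infty$ and $|m|\le\frac12\log r$, define
$$
U^{r,m}:=\max\{-rg,\ m+h(g\vee r^{-2})\}.
$$
Since $e^{-U^{r,m}}\le e^{-m-m_0}(g_++r^{-2})$,
$$
\log\langle e^{-U^{r,m}}\rangle\le\psi_c-m+O_{\mathbb P}(r^{-2}+n^{-1/2}). \tag{9}
$$
The vector $U^{r,m}/r+g$ is nonnegative. Where $g>0$, it is at most $|g+(m+h(g))/r|$. Where $g\le0$, it is at most $(g+3r^{-1}\log r)_+$, which contributes $O(r^{-3}\log^3r)$ to its second moment. Its fourth moments are bounded. By (5) and Chebyshev's inequality,
$$
\langle(U^{r,m}/r+g)^2\rangle\le\frac12+\frac{2\mu m}{r}+\frac{K+O(|m|+m^2)+o(1)}{r^2}+O_{\mathbb P}(n^{-1/2}). \tag{10}
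$$

Take $r=\rho R$ and $m=-(\varphi(\rho)+\eta)/R$. The right side of (10) becomes
$$
\tfrac12-\big(s+2\mu\eta/\rho+o_{\mathbb P}(1)\big)R^{-2},
$$
which is below $\hat\gamma$ whp. Apply Lemma 5(ii) to the set $\{u:\log\langle e^{-u}\rangle\le\psi_c+(\varphi(\rho)+2\eta)/R\}$, using (9). This proves the bound on $\Psi(v_\rho)$.

Now fix $\rho'<\rho$. Letting $b\to\infty$ in (6), with $\eta$ arbitrarily small, shows that $R(\Psi(v)-\psi_c)\ge\varphi(\rho')-o_{\mathbb P}(1)$ uniformly on $\|v\|\le\rho'R$. Since $\varphi(\rho')>\varphi(\rho)$, we get $\|v_\rho\|>\rho'R$ whp.

**Part (D).** If $(1,u)$ is admissible, expanding the square of $u+g=(u-g_-)+g_+$ gives
$$
\langle(u-g_-)^2\rangle\le\hat\gamma-\langle g_+^2\rangle+2\langle u_-g_+\rangle .
$$
Whp, every such $u$ has $\langle u^2\rangle\le4$, and $\langle g^4\rangle\le4$. Two applications of Cauchy–Schwarz give $\langle u_-g_+\rangle\le2\langle u_-\rangle^{1/2}$. Thus $|\langle u\rangle-\mu|\le2\langle u_-\rangle^{1/4}+o_{\mathbb P}(1)$. By Lemma 5(i) and homogeneity, for each $\eta'>0$, whp,
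$$
\big|\langle Zw\rangle-\mu\|w\|\big|\le2\|w\|^{3/4}\nu(w)^{1/4}+\eta'\|w\|\quad\text{for all }w. \tag{11}
$$

Let $w_1,w_2$ be unit vectors with $\nu(w_j)\le\eta'$. Their midpoint $\bar w$ also has $\nu(\bar w)\le\eta'$. Since $\langle Zw\rangle$ is linear in $w$, (11) yields
$$
\mu\|\bar w\|\ge\mu-4(\eta')^{1/4}-2\eta'.
$$
By the parallelogram law, $\|w_1-w_2\|\le\eta$ when $\eta'$ is small.

By (C), $\nu(v_\rho)\le e^{\Psi(v_\rho)}\le1$ whp. Hence $\nu(\mathbf e)\le C/R$, and we may take $w_2=\mathbf e$. Inequality (11) also gives $\langle Z\mathbf e\rangle\to\mu$. Finally, rotational invariance of $Z$ makes $\mathbf e$ uniform on the sphere. So $\|\mathbf e\|_*^2$ has mean one and variance $O(1/d)$. ∎

To apply part (D) along the flow, we use the deterministic bound
$$
\nu(w)\le1+\psi(w,b)_+\qquad\text{whenever }L(w,b)\le1. \tag{12}
$$
Indeed, $e^a\ell(a+m)$ is nondecreasing in $a$. Taking $a=-\log L=b-\psi\ge0$ gives $1\ge\langle\ell(\psi+Zw)\rangle\ge\nu(w)-\psi_+$.

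### B.3 The Clock and the Initial Phase

The lemmas of this subsection hold in both (W) and (N).

**Lemma 6 (Clock).** For each $\beta_0>0$, uniformly over $b\ge\beta_0R$, we have $\psi(b)=o_{\mathbb P}(b)$ and $\log t(b)\simeq b$.

*Proof.* Taking $v=0$ in (2) gives
$$
0\le\|w(b)\|_*^2\le-2\sigma^2\int_0^b\psi .
$$
Let $W=\max_{[0,b]}\|w\|$. Proposition 3(B) gives $W^2\le Cb(\sigma^2\log\tau+W)$, so $W\le C(\sigma\sqrt{b\log\tau}+b)$. Applying 3(B) again, $\psi_-\le C(\log\tau+b/\sigma^2)$ on $[0,b]$.

Since $L$ decreases, $\psi'\le1$. Also $\psi(0)<0$. Therefore
$$
\tfrac12\psi(b)_+^2\le\int_0^b\psi_+\le\int_0^b\psi_-\le Cb(\log\tau+b/\sigma^2).
$$
This proves the first claim.

Next, $\dot b=\langle\alpha\rangle\le L$, so $t(b)\ge e^{b-1-\psi(b-1)}$. Conversely, (1) gives $e^{\psi(b)-b}\le(1+\log^2t)/t$. These two bounds prove the second claim. ∎

**Lemma 7 (No initial overshoot).** We have $\max_{b\le b_1}\|w(b)\|=o_{\mathbb P}\big(\sigma\min(\tau,\sigma/R)\big)$.

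*Proof.* Let $t_0=\tau^{3/2}$. By (1), $\|w\|\le C\sigma\tau^{3/4}$ and $b\le\tau$ on $[0,t_0]$. Moreover $b(t_0)\ge b_0$ whp. Otherwise (6) would give $L(w(t_0),b(t_0))\ge L(w(t_0),b_0)\ge c/\tau$, contradicting (1).

If $\sigma>R\tau$, the required bound already holds on $[0,t_0]$. In Steps 1–3 we may therefore assume $\sigma\le R\tau$, by passing to subsequences. Then $\|w\|\le R\tau^2$ on $[0,t_0]$. Put $\lambda=\mu/(\tau+1)$ and
$$
J_b:=\max_{0\le a\le\lambda}a(1+\psi_c-b-\log a)=\min_{m\ge0}\big(e^{\psi_c-b-m}+\lambda m\big).
$$
Both optimizations are elementary. The minimizer is $(\psi_c-b-\log\lambda)_+$, which is at most $m_1:=\log\tau$ for large $n$.

*Step 1: a lower bound on the loss.* Let $q=g\mathbf 1_{\{0<g\le\tau+1\}}$. Then $\langle q\rangle=\mu+o_{\mathbb P}(1/R)$ and $\langle q\log q\rangle=\mu m_0+o_{\mathbb P}(1/R)$. For admissible pairs with $r\le R\tau^2$, (7) gives
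$$
\langle qu\rangle\le R\tau^2\,O_{\mathbb P}(R^{-2}+\tau e^{-\tau}/R)=o_{\mathbb P}(\tau^{-2}).
$$
Apply (8) with weights $aq/\mu\le1$, where $0\le a\le\lambda$. The quadratic term is $O_{\mathbb P}(\tau^{-2})$. Optimizing over $a$ and using Lemma 5(i), whp,
$$
L(w,b)\ge J_b-C\tau^{-2}\qquad\text{for all }\|w\|\le R\tau^2,\ 0\le b\le\tau. \tag{13}
$$

*Step 2: short vectors nearly attain it.* Let $r=R/\tau$. With $m=-\tau^{-3}/2$, the negative term $2\mu m/r$ in (10) dominates $|\delta|$ and all the error terms. By (9) and Lemma 5(ii), whp there is $v^0$ with
$$
\|v^0\|\le r,\qquad\Psi(v^0)\le\psi_c+\tau^{-3}.
$$
This construction does not use $\sigma\le R\tau$.

Next let $\chi=\zeta r\mathbf 1_{\{g>\tau-1\}}$, with $\zeta$ chosen so that $\langle\chi\rangle=\mu m_1/(\tau-3)$. The fraction of coordinates with $g>\tau-1$ is of order $e^\tau/(\tau R)$ whp, so $\zeta=o_{\mathbb P}(1)$. On those coordinates, $U^{r,m_1}/r+g\ge\tau-2$. Subtracting $\chi$ from $U^{r,m_1}$ thus lowers the left side of (10) by at least
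$$
\frac{(2\tau-5)\langle\chi\rangle}{r}\ge\frac{2\mu m_1}{r}+\frac{\mu m_1}{R}.
$$
Hence $(r,U^{r,m_1}-\chi)$ is admissible whp. By (9) and Lemma 5(ii), whp there is $v^1$ with $\|v^1\|\le r$ such that $Zv^1$ lies in the closed convex set
$$
\Big\{u:\ \exists\chi\ge0,\ \ \langle\chi\rangle\le\frac{\mu m_1}{\tau-3},\ \ \log\langle e^{-u-\chi}\rangle\le\psi_c-m_1+\tau^{-3}\Big\}.
$$

Given $b$, let $m$ be the minimizer in $J_b$, and put $v=(1-m/m_1)v^0+(m/m_1)v^1$. The map $u\mapsto\log\langle e^{-u}\rangle$ is convex, and $\ell$ is 1-Lipschitz with $\ell(x)\le e^{-x}$. Therefore
$$
L(v,b)\le e^{\psi_c-b-m+\tau^{-3}}+\frac{\mu m}{\tau-3}\le J_b+C\tau^{-2}\log\tau. \tag{14}
$$

*Step 3: the flow on $[0,t_0]$.* At each time, use the vector $v$ from (14). Convexity, (13) and (1) give
$$
\frac{d}{dt}\frac{\|w\|_*^2}{2\sigma^2}=-\nabla_wL^\top w\le L(v,b)-L(w,b)+\|v\|\,\|\nabla_wL\|\le\frac{C\log\tau}{\tau^2}+\frac{C}{\tau\sqrt t}.
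$$
The integral of the right side over $[0,t_0]$ is $O(\tau^{-1/4})$. Thus $\|w\|=o_{\mathbb P}(\sigma)$ on this interval.

*Step 4: the flow for $b\in[b_0,b_1]$.* We now drop the restriction on $\sigma$. While $\|w\|\le\sigma\tau$, (6) gives $\psi\ge\psi_c-C\tau/R-Ce^{-b}$. Here we used that in (N) the term linear in $\|w\|$ is nonnegative. By (2), $\|w-v^0\|_*^2$ increases on $[b_0,b_1]$ by at most
$$
C\sigma^2\big(b_1\tau^{-3}+b_1\tau/R+e^{-b_0}\big)=O(\sigma^2/\tau).
$$
So $\|w\|\le C\|w(b_0)\|+o(\sigma)$. In particular the level $\sigma\tau$ is not reached, and the lemma follows. ∎

**Lemma 8 (No early crossing).** There is $\beta_0>0$ such that, whp, $b<z_p\|w(b)\|$ for all $0<b\le\beta_0R$.

*Proof.* Take $\eta'$ from Proposition 3(D) with $\eta=1/(8\Lambda)$. Fix $M\ge\max(1,\,4\Lambda/z_p,\,2/\eta')$, and set $M'=1+20M$.

*Step 1: $\|w\|>Mb$ for $0<b\le(\log R)/(2M')$.* Whp $\|Z\|_{\rm op}\le2\sqrt n$. For any $w$, at most $1\%$ of the coordinates then have $(Zw)_i>20\|w\|$. By Cauchy–Schwarz, they contribute at most $0.2$ to $\langle(Z\mathbf e)_+\rangle$, which exceeds $0.39$ whp. On the other coordinates, $\alpha_i\ge\frac12e^{-b-20\|w\|}$. Consequently
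$$
\sigma^{-2}\frac d{dt}[w,\mathbf e]=-\nabla_wL^\top\mathbf e=\langle\alpha\,Z\mathbf e\rangle\ge\frac1{12}e^{-b-20\|w\|}-\frac CR. \tag{15}
$$

Suppose $\|w\|\le Mb$ at a time $t>0$ with $b$ in the stated range. Then (1) and (15) give
$$
e^{-M'b}\le C/R+C/(\sigma\sqrt t).
$$
The left side is at least $R^{-1/2}$, which excludes $t\ge1$. If $t<1$, then $b\le1$, and the inequality forces $t\le C'/\sigma^2$. On $[0,C'/\sigma^2]$, however, both $w$ and $b$ are bounded by (1). So (15) gives $\Lambda\|w\|\ge[w,\mathbf e]\ge c\sigma^2t\ge c\sigma^2b$. This is a contradiction for large $\sigma$.

*Step 2: larger $b$.* Suppose $\|w(\bar b)\|\le\bar b/z_p$ for some $0<\bar b\le\beta_0R$. By Step 1, there is a last $\underline b<\bar b$ with $\|w(\underline b)\|=M\underline b$, and $\underline b\ge(\log R)/(2M')$. Put $v=v_{\rho_1}$ and
$$
Q:=[w,\mathbf e]-\frac{\|w\|_*^2}{2\|v\|}\le\Lambda\|w\| .
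$$
At $\underline b$, (12) gives $\nu(w)\le1+\underline b\le\eta'\|w\|$. Proposition 3(D) then gives $[w,\mathbf e]\ge\frac34\|w\|$. Since $\|v\|\simeq\rho_1R$, we obtain $Q(\underline b)\ge M\underline b/2$ if $\beta_0$ is small.

On $[\underline b,\bar b]$ we have $\|w\|\vee\tau\le Mb$. Note that $K/(2\mu)>1$, $1/R\le\beta_0/b$, and $e^{-b}=o(1/b)$. For small $\beta_0$, (6) and Proposition 3(C) therefore give $\psi-\Psi(v)\ge1/(2Mb)$. By (2), after decreasing $\beta_0$ if necessary,
$$
\frac{dQ}{db}\ge\frac{\sigma^2}{2Mb\|v\|}\ge\frac1{2M\beta_0}\ge\frac M2 .
$$
Hence $\|w(\bar b)\|\ge M\bar b/(2\Lambda)\ge2\bar b/z_p$, a contradiction. ∎

### B.4 Proof of Theorem 4

By Lemma 6, it suffices to prove the convergence of $X(\beta):=w(b=R\beta)/R$. The claim on the test loss then follows from $|\ell(m)-m_-|\le\log2$.

For any fixed $M$, (12) and Proposition 3(D) show that
$$
w=\|w\|\mathbf e+o_{\mathbb P}(R)\quad\text{uniformly over }\|w\|\le MR,\ b\ge0,\ \psi(w,b)\le0. \tag{$*$}
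$$

**The window.** Uniformly over $\|w\|\le MR$, $b\ge b_1$, and $\rho$ in a compact subset of $(0,\infty)$,
$$
R(\psi(w,b)-\psi_c)\ge\varphi(\rho)+\varphi'(\rho)\big([w,\mathbf e]/R-\rho\big)-o_{\mathbb P}(1). \tag{16}
$$
Indeed, if $\psi>0$, the left side exceeds $R|\psi_c|$ while the right side is bounded. If $\psi\le0$, then $[w,\mathbf e]=\|w\|+o_{\mathbb P}(R)$ by $(*)$. In that case (16) follows from (6), with $\eta$ arbitrarily small, on bounding $1/x$ below by its tangent at $\rho$.

Fix $\beta_1<\infty$ and small $a,\Delta>0$. Put $\tilde\rho(\beta)=\bar\rho(\beta+a)\in(0,\rho_*)$. Let $V$ be the piecewise linear path with $V(j\Delta)=v_{\tilde\rho(j\Delta)}/R$. Only finitely many nodes are needed on $[0,\beta_1]$. Proposition 3(C,D) and convexity of $\Psi$ give
$$
V=\tilde\rho\,\mathbf e+\mathcal E,\qquad V'=\tilde\rho'\mathbf e+\mathcal E,\qquad R(\Psi(RV)-\psi_c)\le\varphi(\tilde\rho)+\mathcal E .
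$$
Each $\mathcal E$ denotes a uniform error $O(\Delta)+o_{\mathbb P}(1)$, with constants depending on $a$ but not on $\Delta$.

Set $M=\bar\rho(\beta_1+1)+1$. For $\beta\ge b_1/R$, as long as $\|X\|\le M$, (2) and (16) give
$$
\begin{aligned}
\frac12\frac{d}{d\beta}\|X-V\|_*^2&\le R(\Psi(RV)-\psi)-[X-V,V']\\
&\le-\big(\varphi'(\tilde\rho)+\tilde\rho'\big)\big([X,\mathbf e]-\tilde\rho\big)+\mathcal E=\mathcal E .
\end{aligned}
$$
The last equality is the reference ODE (4).

By Lemma 7, $X(b_1/R)=o_{\mathbb P}(1)$. Integration yields $\|X-V\|_*^2\le\bar\rho(a)^2+\mathcal E$. For small $a$ and $\Delta$, this prevents $\|X\|$ from reaching $M$. Let $n\to\infty$, then $\Delta\to0$, then $a\to0$.

**The non-separable side.** Let $v=v_{\sqrt K}$ and $D=\|w-v\|_*$. We claim that for each $\eta>0$ there is $c>0$ such that, whp,
$$
\psi(w,b)-\Psi(v)\ge c\min(1,D/R^2)\qquad\text{whenever }b\ge b_1,\ D\ge\eta R .
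$$
Fix a large $M$. There are three cases.

- If $\psi>0$, the claim follows from $\Psi(v)\le\psi_c+C/R$.
- If $\|w\|>MR$, (6) gives $\psi-\psi_c\ge\log(1+\|w\|/R^2)$. For large $M$, this is at least twice the bound $C/R$ on $\Psi(v)-\psi_c$.
- Otherwise, $(*)$ gives $\big|\|w\|/R-\sqrt K\big|\ge\eta/2$. The function $\varphi$ has its unique minimum at $\sqrt K$. So (6), with a small enough parameter, and Proposition 3(C) give $\psi-\Psi(v)\ge c/R$. Here $D\le CR$.

By the claim and (2),
$$
\frac{dD}{db}\le-\frac{c\sigma^2}{\max(D,R^2)}\qquad\text{while }D\ge\eta R.
$$
Let $D_1=D(b_1)$. Then $D$ enters $[0,\eta R]$, and stays there forever, no later than
$$
b=b_1+\frac{D_1^2+D_1R^2}{c\sigma^2}.
$$
Lemma 7 gives $D_1=o_{\mathbb P}(\sigma\min(\tau,\sigma/R))$, so this value of $b$ is $o_{\mathbb P}(R)$. Since $v=\sqrt KR\,\mathbf e+o_{\mathbb P}(R)$, the proof is complete. ∎

### B.5 Proof of Theorem 2

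By a subsequence argument, we may assume that $\delta\sigma^2$ converges in $[-\infty,\infty]$.

**Attainable targets and the boundary.** Lemma 8 excludes crossings with $b\le\beta_0R$. On compact intervals of $\beta=b/R\ge\beta_0$, Section B.4 shows that $b/\|w\|$ converges uniformly to the strictly increasing function $\beta/\varrho(\beta)$.

This function crosses $z_p$ at $H_p(s)$ in (W) when $s>-s_p$, and at $z_p\sqrt K$ in (N). Lemma 6 converts the crossing value of $b$ into $\log T_p$. Continuity of $H_p$ and its behavior at infinity now give (A). When $s=-s_p$, the limiting ratio stays below $z_p$ at every finite $\beta$, which gives (B).

**Unattainable targets.** Suppose $\delta\sigma^2\to s\in[-\infty,-s_p)$. Then $\delta<0$, and (3) gives $\sqrt n|\delta|\to\infty$. Fix a small $\eta>0$, and put $\kappa=(1-\eta)|\delta|/(2\mu)$ and $u=\max(-g,\kappa)$. Whp,
$$
\langle(u+g)^2\rangle=\langle(g+\kappa)_+^2\rangle=\tfrac12+(1-\eta+o_{\mathbb P}(1))|\delta|\le\hat\gamma .
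$$
By Lemma 5(ii) and normalization, whp some unit vector $v$ satisfies $Zv\ge\kappa$. Since $\frac d{dt}[w,v]=\sigma^2\langle\alpha\,Zv\rangle\ge\sigma^2\kappa\,\dot b$, we obtain
$$
\Lambda\|w\|\ge[w,v]\ge\sigma^2\kappa\,b\qquad\text{at all times.} \tag{17}
$$
If $s=-\infty$, then $\sigma^2\kappa\to\infty$, and (C) follows.

If $s$ is finite, we are in regime (W), and Lemma 8 covers $b\le\beta_0R$. Uniformly over $b\ge\beta_0R$, Lemma 6, (12) and (17) give $\nu(w)=o_{\mathbb P}(\|w\|)$. Also $\nu(v)=0$. By Proposition 3(D), both $w/\|w\|$ and $v$ equal $\mathbf e+o_{\mathbb P}(1)$, so $[w,v]=(1+o_{\mathbb P}(1))\|w\|$. Now (17) yields
$$
\sup_{b\ge\beta_0R}\frac{b}{\|w\|}\le\frac{2\mu}{(1-\eta)|s|}+o_{\mathbb P}(1).
$$
Because $|s|>s_p=2\mu/z_p$, the right side is below $z_p$ whp when $\eta$ is small. This proves (C). ∎
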